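# The Optimal Trade-off between Oracle Calls and Approximation for Submodular Cost Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonnegative submodular function, given by a value oracle, over the covers of $k$ elements each of which lies in at most $\eta$ sets. Iwata and Nagano gave polynomial algorithms with ratios $\eta$ and $k$. We show that, for every $1\le\alpha<\eta$, the worst-case number of oracle calls needed by a randomized $\alpha$-approximation algorithm is $\exp(kD(1/\alpha\,\|\,1/\eta))$, where $D$ is the binary relative entropy. This holds up to a factor $1+\varepsilon$ in the exponent and a polynomial factor whose degree depends only on $\varepsilon$. For fixed $\eta$ and $\alpha$, a deterministic algorithm attains the same exponent. As consequences, the ratio achievable in randomized polynomial time is $2-\Theta(\sqrt{\ln n/n})$ for submodular vertex cover on $n$ vertices, and $\Theta(k\ln\ln k/\ln k)$ for submodular edge cover in simple graphs on $k$ vertices.

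## 1. Introduction

A function $\rho$ on the subsets of $N=\{1,\dots,n\}$ is called *submodular* when $\rho(X\cup Y)+\rho(X\cap Y)\le\rho(X)+\rho(Y)$ for all $X,Y\subseteq N$. Without constraints, such a function can be minimized in polynomial time from an oracle for its values [6, 7, 15]. Even a lower bound on the cardinality makes the problem hard to approximate with polynomially many oracle calls [16]. This paper asks how many calls each approximation ratio requires under covering constraints. We consider three problems studied by Iwata and Nagano [8]. In each of them, $\rho$ is nonnegative and submodular, and $\rho(\emptyset)=0$.

**Submodular Cost Set Cover:**
We are given a set $U$ of $k$ elements and an indexed family $(S_i)_{i\in N}$ of nonempty subsets whose union is $U$. Write $N_u=\{i\mid u\in S_i\}$, and let $\eta\ge2$ be an integer that bounds all the frequencies $|N_u|$. A *cover* is a set $X\subseteq N$ that meets every $N_u$. The goal is a cover minimizing $\rho(X)$.

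**Submodular Vertex Cover:**
Here $N$ is the vertex set of a graph, $U$ is its edge set, and each vertex covers its incident edges. Thus $\eta=2$.

**Submodular Edge Cover:**
Here $U$ is the vertex set of a simple graph, $N$ is its edge set, and each edge covers its two ends.

Iwata and Nagano [8] obtained the ratios $\eta$ and $k$ for set cover, and hence the ratio 2 for vertex cover. For monotone costs, the ratio $\eta$ was found independently by Koufogiannakis and Young [11], and the ratio 2 by Goel, Karande, Tripathi, and Wang [4]. The latter paper also shows that every constant ratio below 2 requires exponentially many calls. For edge cover, Iwata and Nagano ruled out the ratio $o(k/\ln^2k)$ with polynomially many calls, which leaves a gap of $\ln^2 k$.

We improve both the algorithms and the lower bounds, so that they match over the whole range of ratios. Put
$$D_\eta(\alpha)=\frac1\alpha\ln\frac\eta\alpha+\Bigl(1-\frac1\alpha\Bigr)\ln\frac{1-1/\alpha}{1-1/\eta}\qquad(1\le\alpha\le\eta).$$
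This function decreases from $\ln\eta$ to $0$. Let $Q^*(k,\eta,\alpha)$ be the least number of calls with which a randomized algorithm achieves ratio $\alpha$ on all instances with $k$ elements and frequencies at most $\eta$. Our main result (Corollary 10) is that, for every $\varepsilon>0$ and all $k$, $\eta$ and $1\le\alpha<\eta$,
$$kD_\eta(\alpha)-\ln2\ \le\ \ln\bigl(Q^*(k,\eta,\alpha)+1\bigr)\ \le\ (1+\varepsilon)\,kD_\eta(\alpha)+O_\varepsilon(\ln(k\eta)).\tag{1}$$
The upper bound also holds for the running time, and $k$ in its main term can be replaced by $\min\{k,n\}$. The lower bound holds even for monotone costs.

Since the hidden constant depends only on $\varepsilon$, the estimate also describes what is possible in polynomial time. For fixed $\eta$ and any constant $c$, we obtain the ratio $\eta-c\sqrt{\ln n/n}$, and $c$ cannot be replaced by a function tending to infinity. For edge cover, we obtain the ratio $O(k\ln\ln k/\ln k)$ and a lower bound of the same order. These algorithms are randomized. We derandomize the general algorithm only when $\eta$ and $\alpha$ are fixed.

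The algorithm covers the elements one at a time. It chooses a set with probability proportional to $c^{-\beta}$, where $c$ is the current marginal cost of the set, and it keeps the best of many runs. Two values of $\beta$ are familiar. The case $\beta=1$ is the rule of Pitt [14] for weighted vertex cover, which was generalized to submodular costs in [11]. The case $\beta=0$ is uniform sampling. Kulik and Shachnai [12] developed the large deviation analysis of randomized branching for the cardinality objective. For that objective, Esmer and Kulik [1, Lemma 3.3 of the arXiv version] showed that repeated uniform sampling gives ratio $\alpha$ in time $\exp(\alpha\,\mathrm{OPT}\,D_\eta(\alpha))$, up to a polynomial factor. Trade-offs for linear weights appear in [2], which groups the sets into weight classes, and in bicriteria form in [13].

With a submodular objective, the marginal costs are unequal and depend on the earlier random choices. Our main technical step is to show that, for a suitable $\beta$, the resulting loss in the exponent is arbitrarily small. For the lower bound, we use a pair of functions of the type found in [4, 5, 8, 16] and estimate sharply the probability that a query distinguishes them. Tightness in (1) refers to the worst case for given $k$ and $\eta$. When $n$ is much smaller than $k\eta$, other algorithms may do better. For example, Iyer and Bilmes [9] obtain the ratio $\sqrt n$ up to logarithmic factors.

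Section 2 collects the tools we need. Section 3 proves (1) and gives the deterministic algorithm. Sections 4 and 5 derive the results on vertex cover and edge cover.

## 2. Submodular Functions and Relative Entropy

Throughout, $m=\min\{k,n\}$, $x_+=\max\{x,0\}$, and $\mathrm{OPT}$ is the minimum cost of a cover. A randomized algorithm has *ratio* $\alpha$ if it returns a cover whose cost is at most $\alpha\,\mathrm{OPT}$ with probability at least $1/2$. Oracle calls are counted in the worst case. Running times count operations on real numbers, including powers and random draws, at unit cost.

The function $\rho$ is *monotone* if $\rho(X)\le\rho(Y)$ whenever $X\subseteq Y$. As observed in [8], general costs reduce to monotone ones through
$$\rho^\circ(X)=\min\{\rho(Z)\mid X\subseteq Z\subseteq N\}.$$
This function is monotone and submodular [3, Section 3.1], and $\rho^\circ(\emptyset)=0$. Its value and a minimizer $Z$ can be computed in strongly polynomial time [7, 15]. Since supersets of covers are covers, $\rho$ and $\rho^\circ$ have the same optimum, and any cover $X$ yields a cover $Z$ with $\rho(Z)=\rho^\circ(X)$. An algorithm for monotone costs therefore extends to all nonnegative costs with a factor $n^{O(1)}$ more time and calls.

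For $0<p\le q\le1$ with $p<1$, the binary relative entropy is
$$D(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},$$
with $0\ln0=0$. Thus $D_\eta(\alpha)=D(1/\alpha\,\|\,1/\eta)$. The inequalities $1-1/x\le\ln x\le x-1$ give
$$q\ln\frac q{ep}\le D(q\|p)\le q\ln\frac qp,\qquad D(q\|p)\le\frac{(q-p)^2}{p(1-p)}.\tag{2}$$
Taylor's formula in the first argument gives
$$D(q\|p)=(q-p)^2\int_0^1\frac{(1-t)\,dt}{z_t(1-z_t)},\qquad z_t=p+t(q-p).\tag{3}$$
We also need two estimates that are uniform in $p$ and $q$.

**Lemma 1.** *Let $0<p<q<1$.*

(a) *If $0<\delta\le1/2$ and $s=q+\delta(q-p)(1-q)$, then $D(s\|p)\le e^{4\delta}D(q\|p)$.*

(b) *Let $Z$ equal $q/p$ with probability $p$, and $(1-q)/(1-p)$ otherwise. For every $\lambda>0$,*
$$\frac1\lambda\ln\mathbf E[Z^{1+\lambda}]\le(eq/p)^\lambda D(q\|p).$$

*Proof.* (a) We have $s-p\le(1+\delta)(q-p)$. The point $z'_t=p+t(s-p)$ satisfies
$$0\le z'_t-z_t\le\delta(1-q)\le\delta(1-z_t).$$
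Hence $z'_t(1-z'_t)\ge(1-\delta)z_t(1-z_t)$. By (3), the ratio $D(s\|p)/D(q\|p)$ is at most $(1+\delta)^2/(1-\delta)\le e^{4\delta}$.

(b) Put
$$\varphi(z)=\frac{z^{1+\lambda}-1-(1+\lambda)(z-1)}\lambda,\qquad\psi(z)=z\ln z-z+1.$$
Both functions and their first derivatives vanish at $1$. On $(0,q/p]$ we have $\varphi''(z)=(1+\lambda)z^\lambda\psi''(z)\le(eq/p)^\lambda\psi''(z)$, and so $\varphi\le(eq/p)^\lambda\psi$ there. Since $\mathbf E[Z]=1$,
$$\frac1\lambda\ln\mathbf E[Z^{1+\lambda}]\le\frac{\mathbf E[Z^{1+\lambda}]-1}\lambda=\mathbf E[\varphi(Z)]\le(eq/p)^\lambda\,\mathbf E[\psi(Z)].$$
The last expectation equals $D(q\|p)$. □

## 3. The Submodular Cost Set Cover Problem

In this section, we describe and analyze the algorithm, derandomize it for fixed parameters, and prove the matching lower bound. Unless stated otherwise, $\rho$ is monotone.

### 3.1 A sampling algorithm

The algorithm has one parameter $\beta\ge0$.

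**Sampling algorithm with exponent $\beta$**

**Step 0:** Put $T:=\emptyset$.

**Step 1:** Scan $U$ in a fixed order. For each $u$ with $N_u\cap T=\emptyset$, do the following.

- **(1-1)** Compute $c_j:=\rho(T\cup\{j\})-\rho(T)$ for all $j\in N_u$.
- **(1-2)** If some $c_j$ is zero, select the first such $j$. Otherwise, select $j\in N_u$ with probability proportional to $c_j^{-\beta}$.
- **(1-3)** Put $T:=T\cup\{j\}$.

**Step 2:** Return $T$.

We call one pass through (1-1)–(1-3) an *iteration*. It is *free* if the selected $c_j$ is zero. Each iteration covers a new element and adds a new index, so there are at most $m$ iterations. A run makes at most $\eta m$ calls, including the one that gives the final value $\rho(T)$.

For $1\le\alpha<\eta$, put
$$\Gamma=\frac{\eta^2}{\alpha(\eta-\alpha)}\ge4.$$

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. For all $\eta\ge2$ and $1\le\alpha<\eta$, there is an explicit $\beta\ge0$, depending only on $\varepsilon,\eta,\alpha$, such that on every instance with monotone cost the sampling algorithm satisfies*
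$$\Pr\bigl(\rho(T)\le\alpha\,\mathrm{OPT}\bigr)\ge\Gamma^{-C}\exp\bigl(-(1+\varepsilon)\,mD_\eta(\alpha)\bigr).$$

The proof is given in §3.2 and §3.3. Exact sampling is not essential: if every selection probability is at least $1-1/(2m)$ times its prescribed value, the bound loses at most a factor of 2.

**Corollary 3.** *Let $\varepsilon\in(0,1]$ and $1\le\alpha<\eta$. For monotone costs, ratio $\alpha$ is achieved by the best of*
$$\bigl\lceil\Gamma^C\exp\bigl((1+\varepsilon)\,mD_\eta(\alpha)\bigr)\bigr\rceil$$
*independent runs. For all nonnegative submodular costs, ratio $\alpha$ is achieved by a randomized algorithm with $(\eta nk)^{O_\varepsilon(1)}\exp((1+\varepsilon)\,mD_\eta(\alpha))$ time and calls.*

*Proof.* All the runs fail with probability at most $1/e$, which proves the first claim.

For the second claim, pass to $\rho^\circ$. If $\alpha\le\eta-1/m$, then one of $\alpha$ and $\eta-\alpha$ is at least $\eta/2$ and the other is at least $1/m$. Hence $\Gamma\le2\eta m$. If $\alpha>\eta-1/m$, use the smaller target $\alpha_1=\eta-1/m\ge1$. The last bound in (2) gives
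$$mD_\eta(\alpha_1)\le\frac1{m\alpha_1^2(\eta-1)}\le1,$$
so polynomially many runs suffice. □

### 3.2 A single iteration

Fix auxiliary parameters $\sigma\in(1,\eta)$ and $\lambda>0$. Later, $\sigma$ will be slightly smaller than $\alpha$. Put $\gamma=\sigma-1$ and $r=1+1/\lambda$, and define
$$h(x)=\frac1\eta(1+\gamma x)^r+\frac{\eta-1}\eta(1-x)_+^r\qquad(x\ge0).$$
This function is strictly convex, and its derivative vanishes at
$$x_0=\frac{a-1}{a+\gamma}\in(0,1),\qquad\text{where } a=\Bigl(\frac{\eta-1}\gamma\Bigr)^\lambda>1.$$
Since $h(0)=1$, the minimum $v=h(x_0)$ lies in $(0,1)$. The exponent used by the algorithm is
$$\beta=\frac{r\gamma x_0(1+\gamma x_0)^{r-1}}{(1+\gamma x_0)^r-v}>0.\tag{4}$$
The reason for this choice is that both terms of $h$ can be bounded globally by the same power of $x$.

**Lemma 4.** *There is $K>0$ such that, for all $x>0$,*
$$(1+\gamma x)^r\ge v+(\eta-1)Kx^\beta,\qquad(1-x)_+^r\ge v-Kx^\beta.$$

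*Proof.* Let $A(x)=(1+\gamma x)^r-v$ and $B(x)=v-(1-x)_+^r$. Since $A-(\eta-1)B=\eta(h-v)$, we have
$$A(x_0)=(\eta-1)B(x_0)>0,\qquad A'(x_0)=(\eta-1)B'(x_0).$$
By (4), both $A/(xA')$ and $B/(xB')$ equal $1/\beta$ at $x_0$. Put $K=B(x_0)/x_0^\beta$. It suffices to show that $x_0$ minimizes $A(x)/x^\beta$ and maximizes $B(x)/x^\beta$ over $x>0$.

If $F'(x)>0$, the derivative of $F(x)/x^\beta$ has the sign of $1-\beta F(x)/(xF'(x))$. For $x>0$,
$$\frac{A(x)}{xA'(x)}=\frac{1+\gamma x-v(1+\gamma x)^{1-r}}{r\gamma x}.$$
The numerator $f$ is concave, and $f(0)=1-v>0$. Hence $f(x)/x=(f(x)-f(0))/x+f(0)/x$ is decreasing. It follows that $A(x)/x^\beta$ decreases up to $x_0$ and increases afterwards.

For $0<x<1$,
$$\frac{B(x)}{xB'(x)}=\frac{v(1-x)^{1-r}-(1-x)}{rx}.$$
This numerator is convex and equals $v-1<0$ at $0$, so the quotient is increasing. Thus $B(x)/x^\beta$ increases up to $x_0$ and decreases on $[x_0,1]$. For $x\ge1$ it equals $v/x^\beta$, which is also decreasing. □

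The next lemma holds for arbitrary positive costs. Its distribution depends on neither $i$ nor $w$, both of which will be unknown to the algorithm.

**Lemma 5.** *Let $c_j>0$ for $j\in J$, where $|J|\le\eta$, and let $(P_j)_{j\in J}$ be the distribution proportional to $c_j^{-\beta}$. For every $i\in J$ and $w>0$,*
$$P_i(w+\gamma c_i)^r+\sum_{j\ne i}P_j(w-c_j)_+^r\ge v\,w^r.$$

*Proof.* The number $\mu=P_j(c_j/w)^\beta$ is the same for all $j\in J$. By Lemma 4, the left side divided by $w^r$ is at least
$$v+(\eta-1)K\mu-(|J|-1)K\mu\ge v.\qquad\square$$

We bound $v$ by the standard change of measure based on Hölder's inequality.

**Lemma 6.** *We have $-\ln v\le(e\eta/\sigma)^\lambda D_\eta(\sigma)$.*

*Proof.* Put $p=1/\eta$ and $s=1/\sigma$. Let $(Y,Z)$ equal $(1+\gamma x_0,\ s/p)$ with probability $p$, and $(1-x_0,\ (1-s)/(1-p))$ otherwise. Then $\mathbf E[Y^r]=v$. Since $s\gamma=1-s$, we also have $\mathbf E[YZ]=1$. The exponents $r$ and $1+\lambda$ are conjugate, so
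$$1\le v^{1/r}\,\mathbf E[Z^{1+\lambda}]^{1/(1+\lambda)}.$$
Thus $-\ln v\le\lambda^{-1}\ln\mathbf E[Z^{1+\lambda}]$, and Lemma 1(b) with $q=s$ completes the proof. □

### 3.3 The success probability

Fix an optimal cover $R$, and choose $\tau(u)\in R\cap N_u$ for every $u\in U$. If an iteration for $u$ selects $j$, define its *gain* to be $\gamma c_j$ when $j=\tau(u)$, and $-c_j$ otherwise. We state the next lemma for an arbitrary starting set, as needed in §3.4.

**Lemma 7.** *Perform Step 1 with the exponent (4) on a list of elements, starting from any $T_0\subseteq N$. Suppose that there are never more than $b$ iterations. Let $T$ be the final set and $G$ the total gain. Then*
$$\rho(T)-\rho(T_0)+G\le\sigma\,\mathrm{OPT},\tag{5}$$
*and, for every $w>0$,*
$$\Pr(G>-w)\ge v^b\Bigl(\frac w{w+\sigma\,\mathrm{OPT}}\Bigr)^r.\tag{6}$$

*Proof.* Consider an iteration for $u$ that adds $j$ to the current set $X$. If $j\ne\tau(u)$, its cost and its gain sum to zero. If $j=\tau(u)$, they sum to $\sigma c_j$, and submodularity gives
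$$c_j\le\rho((X\cap R)\cup\{j\})-\rho(X\cap R).$$
Since $\rho$ is monotone, in both cases the sum is at most $\sigma$ times the increase in $\rho(X\cap R)$. These increases add up to at most $\rho(R)$, which proves (5).

Let $G_t$ be the total gain after $t$ iterations, kept constant after termination, and put $Y_t=(w+G_t)_+^r$. We claim that the expectation of $Y_{t+1}$, conditioned on the first $t$ iterations, is at least $vY_t$. This is immediate if $Y_t=0$, if the procedure has terminated, or if the next iteration is free. Otherwise it follows from Lemma 5 with $J=N_u$, $i=\tau(u)$, and $w+G_t$ in place of $w$.

Consequently $\mathbf E[Y_b]\ge v^bw^r$. By (5) and monotonicity, $Y_b\le(w+\sigma\,\mathrm{OPT})^r$. Since $Y_b=0$ unless $G>-w$, we obtain (6). □

PROOF OF THEOREM 2: If $\mathrm{OPT}=0$, every iteration is free, because $c_{\tau(u)}\le\rho(\{\tau(u)\})\le\rho(R)=0$. The output is then optimal for every $\beta$. We may therefore assume $\mathrm{OPT}>0$.

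Put $p=1/\eta$ and $q=1/\alpha$, and let $H(q)=-q\ln q-(1-q)\ln(1-q)$. We have
$$D(q\|p)\ge q\ln\eta-H(q)\ge\Bigl(q-\frac{H(q)}{\ln2}\Bigr)\ln\eta.$$
Hence there is $\kappa\in(0,1/2)$, depending only on $\varepsilon$, such that $1-q\le\kappa$ implies $\ln\eta\le(1+\varepsilon)D(q\|p)$.

(i) Suppose that $1-q\le\kappa$, and take $\beta=0$. With probability at least $\eta^{-m}$, every iteration that is not free selects $\tau(u)$. Such an iteration does not change $T\cup R$. By submodularity and monotonicity, a free iteration does not change $\rho(T\cup R)$. On this event, $\rho(T)\le\rho(T\cup R)=\rho(R)$. The choice of $\kappa$ gives the required probability bound.

(ii) Suppose that $1-q>\kappa$. Put
$$\delta=\frac\varepsilon{10},\qquad s=q+\delta(q-p)(1-q),\qquad\sigma=\frac1s,\qquad\lambda=\frac\delta{\ln(es/p)},$$
and define $\beta$ by (4). Note that $1<\sigma<\alpha$. Apply Lemma 7 to the whole run with $b=m$ and $w=(\alpha-\sigma)\mathrm{OPT}$. By (5), the event $G>-w$ implies $\rho(T)<\alpha\,\mathrm{OPT}$. Therefore
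$$\Pr\bigl(\rho(T)\le\alpha\,\mathrm{OPT}\bigr)\ge v^m(1-\sigma/\alpha)^r.\tag{7}$$
Lemmas 6 and 1(a) give
$$-\ln v\le e^\delta D(s\|p)\le e^{5\delta}D(q\|p)\le(1+\varepsilon)D_\eta(\alpha).$$

It remains to bound the second factor in (7). Put $z=\eta/\alpha>1$, so that $\Gamma=z^2/(z-1)$. Since $s\le2q$,
$$1-\frac\sigma\alpha=\frac{s-q}s\ge\frac{\delta\kappa}2\cdot\frac{z-1}z,\qquad r\le1+\frac{\ln(2ez)}\delta.$$
Hence, for a constant $C_1$ depending only on $\varepsilon$,
$$-r\ln\Bigl(1-\frac\sigma\alpha\Bigr)\le C_1(1+\ln z)\Bigl(1+\ln\frac z{z-1}\Bigr).$$
The two logarithms on the right have sum $\ln\Gamma$. Their product is at most $(z-1)\cdot\frac1{z-1}=1$. The right side is thus at most $C_1(2+\ln\Gamma)\le3C_1\ln\Gamma$, and the theorem holds with $C=3C_1$. □

### 3.4 A deterministic algorithm

For fixed $\eta$ and $\alpha$, the random choices can be replaced by a search over a constant number of blocks.

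**Theorem 8.** *Fix $\eta\ge2$, $1\le\alpha<\eta$, and $\varepsilon>0$. For nonnegative submodular costs, there is a deterministic $\alpha$-approximation algorithm with $(nk)^{O(1)}\exp((1+\varepsilon)\,kD_\eta(\alpha))$ time and calls.*

*Proof.* We may assume that $\rho$ is monotone. If $\alpha=1$, we try all the at most $\eta^k$ ways to choose one index from each $N_u$. Let $\alpha>1$. By Lemma 6 and continuity, we can fix $\sigma\in(1,\alpha)$ and $\lambda>0$ with $-\ln v\le(1+\varepsilon/2)D_\eta(\alpha)$. Fix also an integer $g$ with $2\ln\eta/g\le\varepsilon D_\eta(\alpha)/2$. Split $U$ into $g$ consecutive blocks of at most $b=\lceil k/g\rceil$ elements, and put
$$\pi=v^b\Bigl(\frac{\alpha-\sigma}{\alpha-\sigma+g\sigma}\Bigr)^r.$$

Given a starting set and a block, list all the at most $\eta^b$ executions of Step 1 on that block, together with their probabilities. There are at most $\eta^b$ maps $\tau'$ that assign an index in $N_u$ to each $u$ in the block. For each such map, compute the gains with $\tau'$ in place of $\tau$, and sort the executions by nonincreasing total gain. Let $\mathcal E(\tau')$ be the shortest initial part of this order whose probability is at least $\pi$.

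For any collection of maps, averaging shows that some execution belongs to $\mathcal E(\tau')$ for at least a $\pi$ fraction of them. The greedy method therefore finds at most $M=1+\lceil b\ln\eta/\pi\rceil$ executions that together meet every $\mathcal E(\tau')$. Keep these executions, and continue with the next block from each of their final sets. Starting from $\emptyset$, this produces at most $M^g$ covers. Return the cheapest one.

If $\mathrm{OPT}=0$, all iterations are free and the result is optimal. Otherwise, put $w=(\alpha-\sigma)\mathrm{OPT}/g$. By (6), the executions of a block with gain greater than $-w$ have probability at least $\pi$. If $\tau'$ is the restriction of $\tau$, all members of $\mathcal E(\tau')$ thus have gain greater than $-w$, and one of them is kept. This holds for every starting set. Hence some complete execution that we keep has gain greater than $-gw$. By (5), its cost is less than $\alpha\,\mathrm{OPT}$.

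We process at most $gM^{g-1}$ starting sets, each in time $M\eta^{2b}(nk)^{O(1)}$. Moreover, $M^g\le k^{O(1)}v^{-k}$ for $k\ge2$, and $\eta^{2b}\le\eta^2\exp(\varepsilon kD_\eta(\alpha)/2)$. The stated bound follows. □

### 3.5 A matching lower bound

We now show that the exponent cannot be reduced.

**Theorem 9.** *Let $1\le\alpha<\eta$, and suppose that the $k$ sets $N_u$ are pairwise disjoint and have size $\eta$. If a randomized algorithm makes at most $Q$ calls and has ratio $\alpha$ for all monotone submodular costs, then*
$$Q+1\ge\tfrac12\exp\bigl(kD_\eta(\alpha)\bigr).$$

*Proof.* Form a cover $R$ by choosing one index from each $N_u$, uniformly and independently. Fix a real number $\xi$ with $\lceil k/\alpha\rceil-1<\xi<k/\alpha$, and define
$$\rho_0(X)=\min\{k,|X|\},\qquad\rho_R(X)=\min\bigl\{k,\ |X\setminus R|+\min\{\xi,|X\cap R|\}\bigr\}.$$
Sums and truncations by constants preserve monotone submodularity, so both are valid costs. Call $X$ *revealing* if $\rho_R(X)\ne\rho_0(X)$. Every cover $X$ has $\rho_0(X)=k>\alpha\xi=\alpha\rho_R(R)$. Hence every $\alpha$-approximate cover for $\rho_R$ is revealing.

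Fix $X\subseteq N$ independently of $R$. If $X$ is revealing, then
$$|X\cap R|>\xi\quad\text{and}\quad|X\setminus R|<k-\xi.$$
Fix a set $Y$ of size $k$ such that $X\subseteq Y$ or $Y\subseteq X$. If $X$ is revealing, then $|Y\cap R|>\xi$. This follows from the first inequality when $X\subseteq Y$, and from the second when $Y\subseteq X$. By the choice of $\xi$, we then have $|Y\cap R|\ge k/\alpha$.

For $t\ge0$, independence and the arithmetic–geometric mean inequality give
$$\mathbf E\bigl[e^{t|Y\cap R|}\bigr]=\prod_{u\in U}\Bigl(1+\frac{|Y\cap N_u|}\eta(e^t-1)\Bigr)\le\Bigl(1+\frac{e^t-1}\eta\Bigr)^k.$$
By Markov's inequality,
$$\Pr(X\text{ is revealing})\le\inf_{t\ge0}\,e^{-tk/\alpha}\Bigl(1+\frac{e^t-1}\eta\Bigr)^k=e^{-kD_\eta(\alpha)}.$$

Now fix the random choices of the algorithm and run it on $\rho_0$. Its queries and its output are at most $Q+1$ sets that do not depend on $R$. If none of them is revealing, the run on $\rho_R$ is identical and its output is not $\alpha$-approximate. Averaging over $R$ and the random choices gives $\frac12\le(Q+1)e^{-kD_\eta(\alpha)}$. □

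Since the sets $S_i$ are nonempty, we have $n\le k\eta$. Corollary 3 and Theorems 8 and 9 now give our main result.

**Corollary 10.** *For every $\varepsilon>0$ there is a constant $C'$ such that, for all $k\ge1$, $\eta\ge2$ and $1\le\alpha<\eta$,*
$$\tfrac12\,e^{kD_\eta(\alpha)}\ \le\ Q^*(k,\eta,\alpha)+1\ \le\ (k\eta)^{C'}e^{(1+\varepsilon)kD_\eta(\alpha)}.$$
*In particular, for fixed $\eta$ and $\alpha$,*
$$\lim_{k\to\infty}\frac{\ln Q^*(k,\eta,\alpha)}k=D_\eta(\alpha),$$
*and the limit is the same for deterministic algorithms. Both statements remain true when the costs are required to be monotone.*

## 4. The Submodular Vertex Cover Problem

This section treats fixed frequency $\eta$, of which vertex cover is the case $\eta=2$. We determine how far below $\eta$ the ratio can go with a subexponential number of calls.

**Theorem 11.** *Fix $\eta\ge2$.*

(a) *For every constant $c>0$, there is a randomized polynomial time algorithm with ratio $\eta-c\sqrt{\ln n/n}$ for all sufficiently large $n$. No randomized algorithm with polynomially many calls has ratio $\eta-\omega(\sqrt{\ln n/n})$.*

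(b) *Suppose that $\ln Q=\omega(\ln k)$ and $\ln Q=o(k)$. The best ratio of a randomized algorithm with $Q$ calls on instances with $k$ elements is*
$$\eta-(1+o(1))\,\eta\sqrt{\frac{2(\eta-1)\ln Q}k}.$$

*The algorithms apply to all nonnegative submodular costs, and the lower bounds hold for monotone ones.*

*Proof.* By (3), as $\Delta\downarrow0$,
$$D_\eta(\eta-\Delta)=(1+o(1))\,\frac{\Delta^2}{2\eta^2(\eta-1)}.\tag{8}$$

(a) Take $\Delta=c\sqrt{\ln n/n}$. Since $m\le n$, we have $mD_\eta(\eta-\Delta)=O(\ln n)$, and the algorithm of Corollary 3 is polynomial. The instances of Theorem 9 have $k=n/\eta$. On them, this ratio requires at least
$$n^{c^2/(2\eta^3(\eta-1))-o(1)}$$
calls. This exceeds any given polynomial when $c$ is a sufficiently large constant.

(b) For a constant $\theta>0$, take $\Delta=\theta\eta\sqrt{2(\eta-1)\ln Q/k}$. By (8), $kD_\eta(\eta-\Delta)=(\theta^2+o(1))\ln Q$. If $\theta<1$, choose $\varepsilon$ with $(1+\varepsilon)\theta^2<1$. The upper bound of Corollary 10 is then less than $Q$ for large $k$. If $\theta>1$, its lower bound exceeds $Q+1$ for large $k$. □

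For $\eta=2$, the instances of Theorem 9 are vertex cover instances on $k$ disjoint edges. Thus the ratio achievable for submodular vertex cover in randomized polynomial time is $2-\Theta(\sqrt{\ln n/n})$, in the sense of (a). For the cardinality objective, the much larger saving $\Theta(1/\sqrt{\ln n})$ is possible [10].

As an example with a constant ratio, $\exp(D_2(3/2))=1.0582\ldots$. A $3/2$-approximate submodular vertex cover can therefore be found with $1.059^{\min\{k,n\}}\,n^{O(1)}$ calls, whereas $\Omega(1.058^k)$ calls are necessary on $k$ disjoint edges.

## 5. The Submodular Edge Cover Problem

In edge cover, the frequency may grow with $k$, so the uniformity of Theorem 2 in $\eta$ is essential. The following theorem closes the gap between the bounds $k/\ln^2k$ and $k$ of [8].

**Theorem 12.** *Let $\ell=\ell(k)\to\infty$ with $\ell\le k$, and fix $\zeta\in(0,1)$. For submodular edge cover in simple graphs on $k$ vertices, the following hold for all sufficiently large $k$.*

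(a) *There is a randomized algorithm with ratio $(1+\zeta)\,k\ln\ell/\ell$ that uses $k^{O(1)}e^\ell$ time and calls. For monotone costs, $k^2e^\ell$ calls suffice.*

(b) *No randomized algorithm with at most $e^\ell$ calls has ratio $(1-\zeta)\,k\ln\ell/\ell$, even for monotone costs.*

*Proof.* Put $\varepsilon=\zeta/2$.

(a) Use the frequency bound $\eta=k$, and take
$$t=\frac\ell{(1+2\varepsilon)\ln\ell},\qquad\alpha=\frac kt.$$
For large $k$ we have $2\le t\le\ell\le k$. Hence $1\le\alpha<\eta$ and $\Gamma=t^2/(t-1)\le2t$. By (2),
$$mD_\eta(\alpha)\le t\ln t\le\frac\ell{1+2\varepsilon}.$$
The number of runs in Corollary 3 is thus at most
$$\Bigl\lceil(2t)^C\exp\Bigl(\frac{1+\varepsilon}{1+2\varepsilon}\,\ell\Bigr)\Bigr\rceil,$$
which is at most $e^\ell$ for large $k$. For monotone costs, each run makes at most $k^2$ calls. Since $n\le k^2$, passing to $\rho^\circ$ costs a further factor $k^{O(1)}$.

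(b) Put $\eta=\lceil\varepsilon k\rceil$ and $k'=k-\eta$. Take a complete bipartite graph with sides $W_1$ and $W_2$ of sizes $k'$ and $\eta$, and let $F_0$ be its edge set. Add the edge set $P$ of a path through all vertices of $W_2$. Given a monotone submodular function $\rho$ on $2^{F_0}$, assign the cost $\rho(X\cap F_0)$ to each edge set $X$.

Every edge cover meets each of the $k'$ stars centered in $W_1$. Conversely, any subset of $F_0$ meeting all these stars becomes an edge cover of the same cost when $P$ is added. The stars are edge-disjoint and have $\eta$ edges each. Thus Theorem 9 applies with $k'$ elements. Take
$$t=\frac{(1+\varepsilon)\ell}{\ln\ell},\qquad\alpha=\frac{k'}t.$$
Since $t\to\infty$ and $t=o(k)$, we have $1\le\alpha<\eta$ for large $k$. By (2),
$$k'D_\eta(\alpha)\ge t\ln\frac{t\eta}{ek'}\ge t\ln\frac{\varepsilon t}e=(1+\varepsilon-o(1))\,\ell.$$
Ratio $\alpha$ therefore requires more than $e^\ell$ calls. Finally,
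$$\alpha=\Bigl(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Bigr)\frac{k\ln\ell}\ell\ge(1-\zeta)\frac{k\ln\ell}\ell$$
for large $k$, because $(1-\varepsilon)/(1+\varepsilon)>1-2\varepsilon$. □

Taking $\ell=\Theta(\ln k)$ gives the first assertion below. For the second, take $\ell=\ln Q-O(\ln k)$ in (a) and $\ell=\ln Q$ in (b).

**Corollary 13.** *Consider submodular edge cover in simple graphs on $k$ vertices. For every constant $c>0$, the ratio $c\,k\ln\ln k/\ln k$ is achievable in randomized polynomial time for all sufficiently large $k$, while the ratio $o(k\ln\ln k/\ln k)$ is not achievable with polynomially many calls. If $\ln Q=\omega(\ln k)$ and $\ln Q\le k$, the best ratio of a randomized algorithm with $Q$ calls is*
$$(1+o(1))\,\frac{k\ln\ln Q}{\ln Q}.$$
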